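# The Price of Separable and Stationary Exploration in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The VAPOR algorithm of Tarbouriech, Lattimore and O'Donoghue explores a Markov decision process (MDP) by maximizing the posterior mean return plus one concave bonus per state-action pair. With horizon $L$, $S$ states, $A$ actions and $T$ timesteps, its Bayes regret is $\widetilde O(L\sqrt{SAT})$, a factor $\sqrt L$ above the minimax rate. We show that two features of its design force this factor: the objective is *separable* across pairs, and the agent is *stationary*. Every agent with these features that is not tuned to $S$ has worst-case Bayes regret $\widetilde\Omega(L\sqrt{SAT})$, whether or not its bonuses are optimistic or random. For bonuses of VAPOR's form, tuning to $S$ instead of $T$ does not help. If count-based bonuses may follow a schedule, the optimal rate becomes $\widetilde\Theta(L^{3/4}\sqrt{SAT})$. If instead all pairs share one temperature, a stationary agent attains $\widetilde O(\sqrt{LSAT})$.

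## 1 Introduction

Many reinforcement learning (RL) agents explore by attaching a bonus to each state-action pair and planning in an estimated model. VAPOR [1] derives such a scheme from Bayesian inference. It approximates the posterior probability that the optimal policy visits a pair by solving a concave program over occupancy measures. Its authors highlight that each pair receives its own temperature, and that the policy depends on the posterior but not on the episode number.

The resulting regret bound exceeds the minimax rate $\sqrt{LSAT}$ [3] by a factor $\sqrt L$. Thompson sampling had the same gap, and there it was recently shown to be an artifact of the analysis [5]. One might hope that the same is true of VAPOR, or that a smaller variance or a different entropy would close the gap.

Our results concern **the regret of agents whose bonus for a pair sees only that pair's posterior**.

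- No stationary agent of this kind improves on VAPOR's bound, up to logarithms, unless it is tuned to the number of states (Section 3).
- For VAPOR itself, with any surrogate reward distributions, knowing the number of states is not enough (Section 4).
- For count-based bonuses, dropping stationarity gains exactly a factor $L^{1/4}$ (Section 5).
- Tying the temperatures together gains the full factor $\sqrt L$ (Section 6).

| Agent | May be tuned to | Best worst-case regret divided by $\sqrt{SAT}$, up to logarithms |
|---|---|---|
| Separable and stationary | $L,A,T$ | $L$ (Theorem 1) |
| VAPOR with any surrogate rewards | $L,A,S$ | $L$ (Theorem 2) |
| Separable, count-based, scheduled | $L,A,T$ | $L^{3/4}$ (Theorems 3 and 4) |
| One shared temperature, stationary | $L$ | at most $L^{1/2}$ (Theorem 5) |

## 2 Preliminaries

We use the setting of [1]. An MDP has $L$ layers, $S$ states in total, $A\ge2$ actions and a known initial distribution. A pair $e=(s,a)$ has mean reward $r(e)\in[0,1]$ and a transition law $P(e)$ on the next layer. The last layer leads to a terminal state. Reward noise is independent of transitions.

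Let $V^\pi$ be the expected return of a policy $\pi$, and let $V^\star$ be the optimal return. Over $N$ episodes, that is $T=NL$ timesteps, the Bayes regret under a prior $\phi$ is
$$\mathrm{BR}_\phi(T)=\mathbb E\sum_{t=1}^N\big(V^\star-V^{\pi_t}\big).$$
We write $\mathbb E_t$ for expectation given the history before episode $t$, and $n_t(e)$ for the number of earlier visits to $e$. Put $\bar r_t=\mathbb E_tr$ and $\bar P_t=\mathbb E_tP$. The letters $c,C$ denote positive constants that may change between lines.

**Assumption 1.** All $r(e)$ and $P(e)$ are independent under $\phi$. Each $P(e)$ is Dirichlet with a nonnegative parameter $\alpha(e)$ of total mass $|\alpha(e)|\ge1$. Zero coordinates mark impossible successors.

The posterior keeps this form, with $|\alpha_t(e)|=|\alpha(e)|+n_t(e)$.

**Occupancy measures.** Let $\Lambda(P)$ be the polytope of state-action occupancy measures under $P$, and write $\lambda\cdot b=\sum_e\lambda(e)b(e)$. Since the layers are independent, the policy $\pi$ of $\lambda\in\Lambda(\bar P_t)$ visits $e$ with posterior probability $\lambda(e)$, and $\mathbb E_tV^\pi=\lambda\cdot\bar r_t$.

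### 2.1 Previous Approach to Variational Exploration

VAPOR replaces the uncertainty in $P(e)$ by additional reward uncertainty, and then optimizes one temperature per pair. It plays the policy of a solution to
$$\max_{\lambda\in\Lambda(\bar P_t)}\ \lambda\cdot\bar r_t+\sum_e f_e(\lambda(e)),\tag{1}$$
where, for $e$ in layer $l$,
$$f_e(x)=\hat\sigma(e)\,x\sqrt{2\log(1/x)},\qquad \hat\sigma(e)^2=3.6^2\sigma_t(e)^2+\frac{(L-l)^2}{|\alpha_t(e)|}.$$
Here $\sigma_t(e)$ is the sub-Gaussian parameter of the posterior of $r(e)$, which is zero for a known reward. Theorem 2 of [1] bounds the regret by $\widetilde O(L\sqrt{SAT})$.

## 3 A Lower Bound for Separable Objectives

We keep the form (1) and let the functions $f_e$ be arbitrary. A *bonus* is a continuous concave function $f:[0,1]\to\mathbb R$ with $f(0)=0$. The *datum* of a pair consists of its name, its layer, the posterior of $r(e)$, and $\alpha_t(e)$ listed on its support.

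**Definition 1 (Stationary rule).** A stationary rule assigns a distribution over bonuses to each datum. In each episode, the agent draws the $f_e$ afresh and independently from these distributions, and plays the policy of any maximizer of (1).

Bonuses must *vanish with the uncertainty*: if $r(e)$ is known and $\alpha_t(e)$ has a single nonzero coordinate, then $\mathbb E\|f_e\|_\infty\to0$ as that coordinate tends to infinity.

Examples include VAPOR, and linear bonuses based on pseudo-counts, posterior variance or information gain. Another is planning with independent Gaussian reward noise, the variant of RLSVI [12] tested in [1]. No optimism is assumed.

### 3.1 Instructive Example

Consider an action that flips a coin whose bias is known to within $1/\sqrt n$. If the two outcomes lead to returns that differ by order $L$, the action's value is uncertain by $\Delta\approx L/\sqrt n$. It then needs about $n$ trials, even if it looks worse than a safe action by $\Delta$. If the two outcomes merge immediately, the trials are useless. The datum is the same in both cases.

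Take $A=2$ and $N\approx nL^2$, and suppose the rule tries such an action at rate $h$.

- If $h\ll L^{-2}$, it fails to learn a relevant coin. It loses $\Delta N\approx L^2\sqrt N$ in an MDP with $O(L)$ states.
- Otherwise, offer it $L^2$ irrelevant coins at each of about $L$ stages. The rates add up, and it loses $L\Delta N\approx L^3\sqrt N$ in an MDP with about $L^3$ states.

Both losses have order $L\sqrt{SAT}$. The proof must also handle rates that change arbitrarily with each observation, and random bonuses that compete for the same probability mass.

### 3.2 Hard Priors

Fix integers $D\ge1$ and $n\ge L^2$, and set
$$H=\lfloor L/2\rfloor,\quad d=1+\lceil\log_AD\rceil,\quad B=\Big\lfloor\frac H{d+1}\Big\rfloor,\quad M=AD-1,$$
$$m=10^4n,\qquad\gamma=\frac1{100\sqrt m},\qquad\Delta=\gamma H\le1.$$
We assume $d+1\le H$. All rewards are known and noiseless, and they are zero unless specified.

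A **probe** is a pair with two successors and Dirichlet parameter $(m,m)$. Every other pair is **rigid**: it has one successor, with Dirichlet mass $\alpha_0$. A *chain* is a sequence of states, one per layer, in which all actions lead to the next state.

A **block** has $d$ layers, and its $j$th layer has $\lceil D/A^{d-j}\rceil$ states. Rigid transitions make all these states reachable from the single first state. The $AD$ pairs in the last layer are its *leaves*. One leaf is rigid and is called *safe*. The other $M$ are probes. A block has at most $2D+d$ states.

**The wide prior** places $B$ blocks in series from layer 1, followed by a chain. After each block comes a layer of two states. These are the successors of all the block's probes, and the safe leaf leads to one of them. Both lead to the single state of the next layer.

Safe leaves pay $\delta\in(0,1]$. The optimal policy is therefore known in advance, and the Bayes regret is $\delta$ times the expected number of probe visits. Since $L/(6(d+1))\le B\le L/4$ and $d\le D$, the number of states satisfies
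$$S_{\rm wide}\le3BD+L\le\min\{2LD,\,15BD\}.\tag{2}$$

**The narrow prior** of a probe keeps that probe's name, layer and successors. A chain leads to its state. Its two successors start chains that pay $1$ and $0$, respectively, in each of the last $H$ layers. All other actions at its state are safe, and lead to a chain paying $\frac12+3\gamma$ in each of the last $H$ layers. There are at most $3L$ states.

### 3.3 Bayesian Regret Analysis

The *demand* $x_f(\delta)$ of a bonus $f$ at price $\delta>0$ is the largest maximizer of $f(x)-\delta x$ on $[0,1]$. The slopes of $f$ are at least $\delta$ below this point and at most $\delta$ above it. For a datum $z$, let $h_z(\delta)=\mathbb E\,x_f(\delta)$.

**Definition 2 (Elasticity).** For an integer $k\ge1$ and a real $\omega\ge1$, a stationary rule is $(k,\omega)$-elastic if
$$h_z(\delta/\omega)\ge\min\{k\,h_z(\delta),\,1/8\}\quad\text{for all }z\text{ and }\delta>0.$$
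Every stationary rule is $(1,1)$-elastic.

**Lemma 1.** *For a $(k,\omega)$-elastic rule and large enough $\alpha_0$, at least one of the following holds.*

1. *Under some narrow prior, the Bayes regret of the first $2knM$ episodes is at least $k\Delta nM$.*
2. *Under the wide prior with $\delta=\Delta/(3\omega)$, the Bayes regret of the first $256nM$ episodes is at least $B\Delta nM/(24\omega)$.*

*The same holds if unreachable states are added.*

Taking $k=\omega=1$ gives our first lower bound.

**Theorem 1.** *Let $L\ge32$, $A\ge2$ and $N\ge256AL^4$. For every stationary rule there is a prior satisfying Assumption 1, with known rewards and $S\le2L^3$, such that*
$$\mathrm{BR}_\phi(T)\ \ge\ \frac{c\,L\sqrt{SAT}}{\sqrt{1+\log_AL}}.$$

The rule is chosen after $L$, $A$ and $N$, so it may depend on them in any way. Thus the worst-case bound of [1] is tight for VAPOR up to logarithms, and VAPOR is optimal among all such rules.

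## 4 Extension to a Known Number of States

Now let the rule depend on $S$, but not on the number of episodes. We say that it has *VAPOR form* if its bonuses are deterministic and
$$f(x)=x\,g(\log(1/x)).$$
Here $g:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and may depend arbitrarily on the datum.

This covers the general objective in [1, Appendix F.5], for any surrogate reward distribution with the posterior mean and a finite bonus. Indeed, if the centered surrogate has cumulant generating function $\Psi$, that objective uses $g(v)=\inf_{\tau>0}\{\tau\Psi(1/\tau)+\tau v\}$. Nonnegative linear bonuses and weighted Shannon entropies of $\lambda$ are also covered.

**Lemma 2.** *Rules of VAPOR form are $(k,2+\log k)$-elastic for every $k$. So are the rules $f(x)=Zx$, where $Z$ is a centered Gaussian whose variance is determined by the datum.*

**Theorem 2.** *Let $L\ge32$, $A\ge2$ and $3L\le S\le A^{L/4}$. Fix a stationary rule of either type in Lemma 2. For every $N\ge128SAL$, there are $T\in\{NL,NL^3\}$ and a prior satisfying Assumption 1, with exactly $S$ states, such that*
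$$\mathrm{BR}_\phi(T)\ \ge\ \frac{c\,L\sqrt{SAT}}{(1+\log_AS)\log L}.$$

Hence no pair-by-pair refinement of the reduction from unknown to known dynamics in [1, Lemma 6] can make VAPOR minimax optimal.

## 5 Extension to Non-Stationary Agents

A stationary rule cannot limit the total time it spends exploring, because the demands of different pairs add up. A schedule can impose such a limit.

**Definition 3 (Scheduled count rule).** The agent maximizes (1) with deterministic bonuses, determined by the episode number, the layer, the posterior of $r(e)$ and the pseudo-count $|\alpha_t(e)|$. Two conditions apply.

- Marginal bonuses do not increase with the pseudo-count. That is, if $f$ and $\tilde f$ correspond to pseudo-counts $a\le\tilde a$, all else being equal, then $f-\tilde f$ is nondecreasing.
- The vanishing condition of Definition 1 holds for each episode number.

The dependence on the episode number is unrestricted.

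**Theorem 3.** *Let $L\ge32$, $A\ge2$ and $N\ge256AL^4$. For every scheduled count rule there is a prior satisfying Assumption 1, with known rewards and $S\le2L^2$, such that*
$$\mathrm{BR}_\phi(T)\ \ge\ \frac{c\,L^{3/4}\sqrt{SAT}}{(1+\log_AL)^{1/4}}.$$

For the upper bounds we assume directly the posterior concentration used in [1].

**Assumption 2.** The posterior of $r(e)$ is $\sigma_t(e)$-sub-Gaussian, with $\sigma_t(e)^2\le\kappa/(n_t(e)+1)$. The number $\sigma_t(e)$ is computed from that posterior, and is zero for a known reward.

This holds for known rewards and for Bernoulli rewards with Beta priors. The constants $C$ below may depend on $\kappa$. Define
$$\iota=\log(4LN^2),\qquad u_t(e)=\frac1{|\alpha_t(e)|}+\frac{\sigma_t(e)^2}L,$$
$$b_t^\varepsilon(e)=10L\min\Big\{\sqrt{\iota u_t(e)},\ \frac{\iota u_t(e)}\varepsilon\Big\},\qquad J_t(b)=\max_{\lambda\in\Lambda(\bar P_t)}\lambda\cdot(\bar r_t+b).$$
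The next lemma is a posterior version of the quasi-optimism of Lee and Oh [6].

**Lemma 3.** *Under Assumptions 1 and 2, if $N\ge SA$ and $\varepsilon>0$ is determined by the history before episode $t$, then*
$$\mathbb E_tV^\star\le J_t(b_t^\varepsilon)+2\varepsilon L+1/N.$$

The best $\varepsilon$ depends on $S$. Our agent therefore tries every dyadic value, but uses a bonus in only about an $L^{-1/2}$ fraction of the episodes.

> **Algorithm 1.** Set $I=1+\lfloor\log_2N\rfloor$ and $Q=I\lceil\sqrt L\rceil$. In episode $t$:
> 1. Compute $j=1+((t-1)\bmod Q)$.
> 2. If $j\le I$, play a maximizer of $J_t(b_t^\varepsilon)$ with $\varepsilon=2^{-j}$.
> 3. Otherwise, play a maximizer of $J_t(0)$.

This is a scheduled count rule, and it does not use $S$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathrm{BR}_\phi(T)\le C\iota^{3/2}L^{3/4}\sqrt{SAT}$ for all $L,S,A,N$.*

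## 6 Connections

**K-learning.** K-learning [2] uses a single temperature, and [1] interprets it as a constrained form of VAPOR. The constraint has a benefit. Consider the simplified objective
$$\min_{\tau>0}\sum_e\lambda(e)\Big(\bar r_t(e)+\frac{Lu_t(e)}{2\tau}+\frac\tau2\Big)=\lambda\cdot\bar r_t+L\sqrt{\lambda\cdot u_t}.\tag{3}$$
With one temperature per pair, the left side would be separable and Theorem 1 would apply. With a shared temperature it remains concave and stationary, and it uses neither $S$ nor $N$.

**Theorem 5.** *Under Assumptions 1 and 2, maximizing (3) over $\Lambda(\bar P_t)$ in each episode gives $\mathrm{BR}_\phi(T)\le C\iota^{3/2}\sqrt{LSAT}$.*

**Minimax-optimal agents.** Bernstein bonuses [4] and posterior sampling [5] escape our bounds because they respond to the values of successor states. The count bonus of Lee and Oh [6], adapted to Bayesian agents by Ma and Lee [7], does not use these values. Its regret guarantee instead tunes a coefficient to both $S$ and the number of episodes. Theorems 1–3 show that, for linear count bonuses in (1), neither piece of information can be dropped. Theorem 5 is a self-tuning version of their idea.

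**Lower bounds for classes of agents.** Osband and Van Roy [8] give examples in which optimistic bonuses aggregate uncertainty incorrectly across time and states. Simchowitz and Jamieson [9] and Dann et al. [10] prove gap-dependent lower bounds for optimistic algorithms. Our bounds concern the worst-case rate and hold without optimism. We know of no earlier lower bound for VAPOR above the minimax rate.

The alternative between exploring too much and too little also drives the analysis of Boltzmann exploration in [11]. Polynomial costs of adapting to an unknown parameter are known in continuum-armed bandits [13]. Trees that end in good and bad chains are standard components of hard MDPs [3].

## 7 Conclusion

VAPOR's regret bound is the best available to a stationary, separable agent that is not tuned to the size of the MDP. For count-based bonuses, its gap to the minimax rate splits into two factors of $L^{1/4}$. A schedule removes exactly one of them, and a shared temperature removes both.

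# Appendix

## A Limitations

- The hard priors depend on the number of episodes, and have sparse supports and large pseudo-counts. The bounds do not describe the asymptotics under one fixed prior.
- Policy entropy and clipping of values are not of the form (1). The lower bounds therefore do not cover K-learning or VAPOR-lite.
- Theorem 3 uses monotone dependence on the pseudo-count. We do not determine the rate for schedules that use the whole datum arbitrarily.

## B Proofs

### B.1 Two Facts About the Hard Priors

We draw the successive outcomes of every probe in advance. For one probe, let $p$ be the probability of its first successor, and let $\hat p_j$ be the posterior mean of $p$ after $j$ outcomes. Call the outcome sequence *calm* if $|\hat p_j-\frac12|\le\gamma$ for all $j\le n$.

**Lemma 4.** *The sequence is calm with probability at least $15/16$. If $j\le n$ and $|\hat p_j-\frac12|\le\gamma$, then the posterior expectation of $(p-\frac12-4\gamma)^+$ after $j$ outcomes is at least $4\gamma$.*

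*Proof.* The martingale $(\hat p_j)$ has increments of variance at most $1/(16m^2)$. Doob's inequality bounds the failure probability by $n/(16m^2\gamma^2)=1/16$.

For the second claim, the posterior is $\mathrm{Beta}(a,b)$ with $(a-b)^2\le ab$. Its variance is $\hat p_j(1-\hat p_j)/(2m+j+1)\ge1/(9m)$. Its excess kurtosis has the sign of $(a-b)^2(a+b+1)-ab(a+b+2)$, which is negative. So $X=p-\hat p_j$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality,
$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac1{6\sqrt{3m}}\ge9\gamma.$$
Finally, $p-\frac12-4\gamma\ge X-5\gamma$. ∎

Call a probe *unresolved* if it has $j<n$ visits and $|\hat p_j-\frac12|\le\gamma$. Suppose its return is $Hp$, and the best alternative has known return $H\theta$ with $\frac12+\gamma\le\theta\le\frac12+4\gamma$. While the probe is unresolved, every policy has
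$$\mathbb E_t[V^\star-V^\pi]\ge H\,\mathbb E_t(p-\theta)^+\ge4\Delta.\tag{4}$$

**Exchange principle.** Given $\delta>0$, put $\zeta=(2/\delta)\sum_{e\text{ rigid}}\|f_e\|_\infty$ in each episode. By the vanishing condition, taking $\alpha_0$ large makes $\mathbb E_t\zeta$ as small as we wish, uniformly over any fixed number of episodes.

Any redistribution of mass among the leaves of one block is feasible without changing the leaf masses of other blocks. The same holds for the actions at the probe's state in a narrow prior. Such a move changes the total bonus of rigid pairs by at most $\delta\zeta$. Consequently:

> At a maximizer of (1), if moving mass $a$ raises the mean return plus the probe bonuses by at least $\delta a$, then $a\le\zeta$.

The route to each leaf is deterministic. So, even given all outcome sequences, a leaf $e$ is visited with probability $\lambda(e)$.

**Lemma 5.** *In a block of the wide prior, let probe $i$ have mass $\lambda_i$ at a maximizer of (1), and demands $x_i=x_{f_i}(3\delta)$ and $y_i=x_{f_i}(2\delta)$. Then*
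$$\text{(a)}\ \ \sum_i\lambda_i\ge\min\Big\{1,\sum_iy_i\Big\}-\zeta,\qquad\text{(b)}\ \ \lambda_i\ge x_i\Big(1-\sum_{j\ne i}y_j\Big)-\zeta.$$

*Proof.* (a) Let $a=\min\{1,\sum y_i\}-\sum\lambda_i$, and suppose $a>0$. Move mass $a$ from the safe leaf to probes with $\lambda_i<y_i$, without exceeding $y_i$. Each unit gains at least $2\delta$ and loses $\delta$. Hence $a\le\zeta$.

(b) Let $Y=\sum_{j\ne i}y_j$. The claim is trivial if $Y>1$. Otherwise, let $a=\min\{x_i,1-Y\}-\lambda_i$, and suppose $a>0$. The safe mass and the excesses $(\lambda_j-y_j)^+$, $j\ne i$, total at least $1-\lambda_i-Y\ge a$. Move mass $a$ from these sources to probe $i$. Each unit gains at least $3\delta$ and loses at most $2\delta$, so $a\le\zeta$. Conclude with $\min\{x_i,1-Y\}\ge x_i(1-Y)$. ∎

### B.2 Proof of Lemma 1

Let $\delta=\Delta/(3\omega)$ and $W_0=8knM$. Choose $\alpha_0$ so that $\mathbb E_t\zeta\le1/(4W_0)$ in all the priors.

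For a probe, let $z_j$ be its datum after $j$ outcomes. Put
$$h_j=h_{z_j}(\Delta),\qquad W=\sum_{j=0}^{n-1}\frac1{h_j}\in(0,\infty].$$
The variable $W$ depends only on the probe's outcome sequence. It therefore has the same law in the wide prior and in that probe's narrow prior.

**Case 1: some probe has $\mathbb P(W\ge W_0)\ge1/2$.** Use its narrow prior. With probability at least $7/16$, the outcome sequence is calm and $W\ge W_0$. Condition on such a sequence.

While the probe has $j<n$ visits, its mean return is at least $2\Delta$ below that of a safe action. Moving its mass in excess of $x_f(\Delta)$ to a safe action gains at least $\Delta\ge\delta$ per unit. Its mass is thus at most $x_f(\Delta)+\zeta$, and it is visited with probability at most $h_j+1/W_0$.

Consider the potential $\Phi(j)=\sum_{i<\min(j,n)}\min\{1/h_i,W_0\}$, evaluated at the current visit count. Its expected increase per episode is at most $2$, and $\Phi(n)\ge W_0$. By Markov's inequality, the count reaches $n$ within $W_0/4=2knM$ episodes with probability at most $1/2$.

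Remove the conditioning. Each of these episodes starts with the probe unresolved with probability at least $7/32$. By (4), the regret is at least $\frac7{32}\cdot4\Delta\cdot2knM\ge k\Delta nM$.

**Case 2: every probe has $\mathbb P(W<W_0)>1/2$.** Use the wide prior for $N_0=256nM$ episodes, and fix a block. We show that its probes receive at least $nM/8$ visits in expectation. Multiplying by $B\delta$ then proves the lemma.

Call an episode *busy* if $\sum_i\mathbb E_ty_i\ge1/2$, and *quiet* otherwise. In a busy episode, independence of the bonuses gives
$$\mathbb E_t\min\Big\{1,\sum_iy_i\Big\}\ge1-\prod_i(1-\mathbb E_ty_i)\ge1-e^{-1/2}.$$
By Lemma 5(a), some probe is then visited with probability at least $1/3$.

Let $\mathcal E$ be the event that at least $N_0/2$ episodes are busy. If $\mathbb P(\mathcal E)\ge1/8$, the expected number of probe visits is at least $N_0/48\ge nM/8$. So assume $\mathbb P(\mathcal E)<1/8$.

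Fix a probe, and condition on outcome sequences for which it has $W<W_0$. Then $h_j>1/W_0$ for all $j<n$, and elasticity gives
$$h_j':=h_{z_j}(3\delta)\ge\min\{kh_j,1/8\}\ge1/W_0.$$
Consider a quiet episode in which this probe has $j<n$ visits. By Lemma 5(b) and independence, it is visited with probability at least $h_j'/2-1/(4W_0)\ge h_j'/4$.

Let $R$ count the quiet episodes that start with fewer than $n$ visits to the probe. At most one visit is made at each count $j$, so the conditional expectation of $R$ is at most
$$\sum_{j<n}\frac4{h_j'}\le\frac{4W}k+32n\le64nM=\frac{N_0}4.$$
Apply Markov's inequality and remove the conditioning to get $\mathbb P(R\le N_0/2)\ge1/4$.

With probability at least $1/8$, we therefore have both $R\le N_0/2$ and more than $N_0/2$ quiet episodes. On that event the probe has received at least $n$ visits. Summing over the $M$ probes completes the proof. Unreachable states play no role in either case. ∎

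### B.3 Proof of Theorem 1

Take $D=L^2$, $k=\omega=1$ and $n=\lfloor N/(256M)\rfloor\ge L^2$. Then $d+1\le3+2\log_AL\le H$. Since $n\ge N/(512M)$,
$$\Delta nM\ge cL\sqrt{MN}.\tag{5}$$
Regret is nondecreasing in time, so both bounds of Lemma 1 persist to episode $N$.

For a narrow prior, $\sqrt{SAT}\le L\sqrt{3AN}$. Since $M\ge AL^2/2$, its regret is at least $cL\sqrt{SAT}$.

For the wide prior, (2) gives $\sqrt{SAT}\le\sqrt{30BMLN}$. Its regret is at least $cBL\sqrt{MN}\ge c\sqrt{BL}\sqrt{SAT}$. Finally, $B\ge cL/(1+\log_AL)$. ∎

### B.4 Proof of Lemma 2

Put $\omega=2+\log k$. For $f(x)=xg(\log(1/x))$, the left derivative is $f'(x)=g(v)-g'(v)$, where $v=\log(1/x)$ and $g'$ is the right derivative.

Let $0<y\le1/8$ and $v=\log(1/y)>2$. Concavity and $g(0)\ge0$ give $0\le g'(v)\le g(v)/2$. Therefore
$$f'(y/k)\le g(v+\log k)\le(1+\tfrac12\log k)\,g(v)\le\omega f'(y).$$
If $x_f(\delta)>0$, take $y=\min\{kx_f(\delta),1/8\}$. Then $f'(y/k)\ge\delta$, so $f'(y)\ge\delta/\omega$ and $x_f(\delta/\omega)\ge y$. If $x_f(\delta)=0$, there is nothing to prove.

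For Gaussian noise with standard deviation $\sigma>0$, we have $h_z(\delta)=F(\delta/\sigma)$, where $F$ is the standard normal tail. Let $y=\delta/(\omega\sigma)$. If $F(y)\ge1/8$, we are done. Otherwise $y>1$. Since $F(y)e^{y^2/2}$ is decreasing,
$$F(\omega y)\le e^{-(\omega^2-1)/2}F(y)\le F(y)/k.$$
The case $\sigma=0$ is trivial. ∎

### B.5 Proof of Theorem 2

Take $D=\lfloor S/(2L)\rfloor$, $k=L^2$, $\omega=2+2\log L$ and $n=\lfloor N/(256M)\rfloor$. Then
$$\frac{SA}{8L}\le M\le\frac{SA}{2L},\qquad n\ge L^2,\qquad d+1\le3+\log_AS\le H.$$
By (2), all the hard priors have at most $S$ states. Add unreachable states to make the number exactly $S$.

Inequality (5) now gives $\Delta nM\ge c\sqrt{SALN}$. Apply Lemmas 1 and 2. In the first alternative, the regret at $T=kNL$ is at least $c\sqrt k\sqrt{SAT}=cL\sqrt{SAT}$. In the second, the regret at $T=NL$ is at least $c(B/\omega)\sqrt{SAT}$, and $B\ge cL/(1+\log_AS)$. ∎

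### B.6 Proof of Theorem 3

Take $D=L$, so that $d+1\le3+\log_AL\le H$. Set
$$n_0=\Big\lfloor\frac N{4AL\sqrt B}\Big\rfloor,\qquad n=4n_0\ge L^2,\qquad\delta=\Delta/3.$$
Choose $\alpha_0$ so that $\zeta\le1/(NM)$ in all $N$ episodes, for each of the finitely many priors below.

For a block of the wide prior, let $a_t$ be the demand at price $2\delta$, in episode $t$, of a probe with $n_0$ visits. This number is deterministic and is the same for all probes of the block. By monotonicity, probes with fewer visits demand at least $a_t$, and probes with more visits demand at most $a_t$. Define the block's *budget*
$$Y=\sum_{t=1}^N\min\{1,Ma_t\}.$$

**Case 1: every block has $Y\ge n_0M/8$.** Use the wide prior, and let $Z$ be the total number of probe visits in a given block.

Suppose at most $n_0M/2$ such visits have occurred before episode $t$. Then at least $M/2$ probes have at most $n_0$ visits. By Lemma 5(a), a probe is visited with probability at least $\frac12\min\{1,Ma_t\}-\zeta$.

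If $\mathbb P(Z\le n_0M/2)\ge1/2$, summing over $t$ gives $\mathbb EZ\ge Y/4-1\ge n_0M/64$. Otherwise $\mathbb EZ\ge n_0M/4$. In either case the regret is at least $B\delta n_0M/64\ge cBLM\sqrt n$. By (2),
$$\frac{\mathrm{BR}_\phi(T)}{\sqrt{SAT}}\ge c\sqrt{\frac{BLMn}N}\ge c\sqrt{L\sqrt B}.$$

**Case 2: some block has $Y<n_0M/8$.** We build a new prior from this block alone, kept in the same layers and preceded by a chain.

- One probe is *real*. Its successors start chains paying $1$ and $0$ in each of the last $H$ layers.
- The other probes are *decoys*. They share two successors, which start chains paying $\frac12+3\gamma$ in each of the last $H$ layers.
- The safe leaf pays $\Delta$ and leads to one of the decoys' successors.

There are at most $2D+4L=6L$ states. The safe leaf has return $H(\frac12+4\gamma)$, and each decoy is worse by $3\delta$. While unresolved, the real probe has mean return at least $2\Delta$ below that of a decoy.

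*Few decoys are visited often.* A decoy with at least $n_0$ visits has mass at most $a_t+\zeta$, by exchange with the safe leaf. The expected number of visits to such decoys is thus at most $Y+1$.

Call a decoy *heavy* once it has more than $2n_0$ visits. Let $\mathcal O$ be the event that at least $M/2$ decoys become heavy within $N$ episodes. Markov's inequality gives
$$\mathbb P(\mathcal O)\le\frac{Y+1}{n_0M/2}\le\frac14+\frac2{n_0M}.$$

*The decoys crowd out the real probe.* Call an episode *crowded* if, at its start, the real probe is unresolved and has at least $2n_0$ visits, and fewer than $M/2$ decoys are heavy. Let $x$ be the real probe's mass in such an episode. Exchange with the safe leaf gives $x\le a_t+\zeta$.

Suppose a decoy that is not heavy has mass $x'<x$, and swap the two masses. The mean return rises by at least $2\Delta(x-x')$. The sum of the two bonuses does not fall, because the decoy's pseudo-count is no larger than the real probe's. Hence $x'\ge x-\zeta$.

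So more than $M/2$ probes, counting the real one, have mass at least $x-\zeta$. It follows that
$$x\le\min\{a_t,2/M\}+\zeta\le\frac2M\min\{1,Ma_t\}+\zeta.$$
The expected number of visits to the real probe in crowded episodes is therefore at most $2Y/M+1\le n_0/4+1$. It receives at least $2n_0$ such visits with probability at most $\frac18+\frac1{2n_0}$.

*Conclusion.* Suppose the real probe's sequence is calm, $\mathcal O$ fails, and the probe receives fewer than $2n_0$ visits in crowded episodes. Then it never reaches $n=4n_0$ visits, and it stays unresolved. Since $n_0\ge256$, this happens with probability at least
$$1-\tfrac1{16}-\big(\tfrac14+\tfrac2{n_0M}\big)-\big(\tfrac18+\tfrac1{2n_0}\big)\ge\tfrac12.$$
By (4), the regret is at least $2\Delta N$. Since $\sqrt{SAT}\le L\sqrt{6AN}$,
$$\frac{\mathrm{BR}_\phi(T)}{\sqrt{SAT}}\ge c\sqrt{\frac N{An}}\ge c\sqrt{L\sqrt B}.$$
In both cases, the theorem follows from $B\ge cL/(1+\log_AL)$. ∎

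### B.7 Proof of Lemma 3

We may assume $\varepsilon\le1$, since $V^\star\le L$. Condition on the history and drop the index $t$. Let $V$ be the optimal value function of the random MDP. For each pair, define
$$\xi=r-\bar r+(P-\bar P)V,\qquad v=\mathrm{Var}_{\bar P}(V),\qquad\chi=\sqrt{\iota u}.$$
The values of $V$ on the next layer are independent of $(r(e),P(e))$. We condition on them when bounding $\xi(e)$.

**One pair.** Put $y=V-\bar PV$, so that $|y_i|\le L$. Write $P=G/\sum_iG_i$ with independent $G_i\sim\mathrm{Gamma}(\alpha_i,1)$. The sum is independent of $P$, so $\mathbb E[G\mid P]=|\alpha|P$.

Let $0<\eta\le1/(2L)$. Jensen's inequality and the bound $-\log(1-z)\le z+z^2$, valid for $|z|\le\frac12$, give
$$\mathbb Ee^{\eta|\alpha|Py}\le\prod_i(1-\eta y_i)^{-\alpha_i}\le e^{\eta^2|\alpha|v}.$$
Hence $Py\le\eta v+\iota/(\eta|\alpha|)$, except with probability $e^{-\iota}$. Likewise, except with probability $e^{-\iota}$,
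$$r-\bar r\le\sigma\sqrt{2\iota}\le\eta L+\iota\sigma^2/(2\eta L).$$
Together these give $\xi\le\eta(v+L)+\chi^2/\eta$.

If $\chi\le1$, choose $\eta=\max\{\varepsilon,\chi\}/(4L)$. Using $v+L\le2L^2$, we obtain
$$\xi\le\frac{\varepsilon(v+L)}{4L}+5L\min\{\chi,\chi^2/\varepsilon\}=\frac{\varepsilon(v+L)}{4L}+\frac{b^\varepsilon}2.\tag{6}$$
If $\chi>1$, then (6) holds because $\xi\le2L$. So (6) holds for all pairs, except with probability $2SAe^{-\iota}\le1/(LN)$.

**Summing over layers.** This step is the usual total-variance argument [4, 5]. Let $\mu$ be the occupancy measure under $\bar P$ of an optimal policy for the random MDP, and put $X=\mu\cdot\xi^+$.

On the support of $\mu$, we have $V(s)-\bar P(e)V=\bar r(e)+\xi(e)$. Telescoping $V$ gives $V^\star=\mu\cdot(\bar r+\xi)$. Telescoping $V^2$ gives
$$\mu\cdot v\le\sum_{e=(s,a)}\mu(e)\big[V(s)^2-(\bar P(e)V)^2\big]\le2L\,\mu\cdot(\bar r+\xi)^+\le2L(L+X).$$
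When (6) holds for all pairs, it follows that $X\le\frac34\varepsilon L+\frac12X+\frac12\mu\cdot b^\varepsilon$. Therefore
$$V^\star\le\mu\cdot\bar r+X\le J(b^\varepsilon)+2\varepsilon L.$$
The failure event contributes at most $1/N$ to the expectation. ∎

### B.8 Proof of Theorems 4 and 5

If $N<SA$, both theorems follow from $\mathrm{BR}_\phi(T)\le LN\le\sqrt{LSAT}$. So assume $N\ge SA$.

Let $\lambda_t\in\Lambda(\bar P_t)$ be the measure played in episode $t$. Since $u_t\le(1+\kappa)/(n_t+1)$, summing over the successive visits to each pair gives
$$\mathbb E\sum_{t=1}^N\lambda_t\cdot u_t\le(1+\kappa)SA(1+\log N)\le CSA\iota.\tag{7}$$

**Theorem 4.** Let $G_t=\mathbb E[V^\star-J_t(0)]$. The process $J_t(0)=\max_\pi\mathbb E_tV^\pi$ is a maximum of martingales. Hence $G_t$ is nonincreasing.

Let $b_t$ be the bonus vector used in episode $t$. Since $\lambda_t\cdot(\bar r_t+b_t)=J_t(b_t)\ge J_t(0)$,
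$$\mathrm{BR}_\phi(T)\le\sum_tG_t+\mathbb E\sum_t\lambda_t\cdot b_t.\tag{8}$$

At most $N/\sqrt L+I\le3N/\sqrt L$ episodes use a bonus, because $I\le2\sqrt N$ and $N\ge L$. Each $\lambda_t$ has total mass $L$, and $b_t\le10L\sqrt{\iota u_t}$. By Cauchy–Schwarz and (7), the last term in (8) is at most
$$10L\sqrt\iota\,\sqrt{3N\sqrt L\cdot CSA\iota}\le C\iota L^{3/4}\sqrt{SAT}.$$

Next, if episode $s$ uses the scale $\varepsilon$, then $J_s(b_s)\le J_s(0)+\lambda_s\cdot b_s$. Lemma 3 gives
$$G_s\le\frac{10L\iota}\varepsilon\,\mathbb E[\lambda_s\cdot u_s]+2\varepsilon L+\frac1N.$$
For $t>Q$, each scale has been used at least $i=\lfloor(t-1)/Q\rfloor\ge t/(2Q)$ times before episode $t$. Average over $i$ such episodes, and use monotonicity and (7). For every scale $\varepsilon$,
$$G_t\le\frac{CLSA\iota^2}{\varepsilon i}+2\varepsilon L+\frac1N.$$

Put $\varepsilon_*=\iota\sqrt{SA/i}\ge1/N$. If $\varepsilon_*\le1$, some scale lies in $[\varepsilon_*/2,\varepsilon_*]$, and $G_t\le CL\varepsilon_*$. If $\varepsilon_*>1$, the same bound follows from $G_t\le L$. Thus $G_t\le CL\iota\sqrt{SAQ/t}$, which also holds trivially for $t\le Q$. Since $Q\le C\iota\sqrt L$,
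$$\sum_tG_t\le CL\iota\sqrt{SAQN}\le C\iota^{3/2}L^{3/4}\sqrt{SAT}.$$
Substituting both bounds in (8) proves Theorem 4.

**Theorem 5.** Put $y_t=\sqrt{\lambda_t\cdot u_t}>0$ and $b_t=Lu_t/(2y_t)$. The gradient of (3) at $\lambda_t$ is $\bar r_t+b_t$. First-order optimality gives
$$J_t(b_t)=\lambda_t\cdot(\bar r_t+b_t)=\lambda_t\cdot\bar r_t+Ly_t/2.$$
For $\varepsilon=20\iota y_t$ we have $b_t^\varepsilon\le b_t$. By Lemma 3, the conditional regret of episode $t$ is at most $41\iota Ly_t+1/N$. Cauchy–Schwarz and (7) now give
$$\mathrm{BR}_\phi(T)\le41\iota L\sqrt{N\cdot CSA\iota}+1\le C\iota^{3/2}\sqrt{LSAT}.\qquad∎$$
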